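# Sharp bounds on the conflict between error norms in biproportional apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Largest Remainders rule rounds a vector of quotas optimally for all symmetric norms at once. We determine how much of this property survives when seats are assigned to $n$ parties within any number of regions and the target quotas are the fair shares. Suppose that every party has votes in every region. Then the worst-case error in a single cell is exactly $n-1$ seats for an $\ell_1$-optimal apportionment, and exactly $1+\frac12+\dots+\frac1{n-1}$ seats for a least squares one. For every other $\ell_p$ norm with $1<p<\infty$ we find its asymptotic value. Furthermore, minimum cost flows yield one apportionment that is within a factor $(1+o(1))\ln n/\ln\ln n$ of the optimum for every symmetric norm, and this factor is best possible. For the lexicographic minimax method and for controlled rounding the worst-case factor is $\Theta(n)$. We also give the corresponding bounds when zero votes are allowed.

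**Key words:** electoral systems, biproportional apportionment, least squares, symmetric norms, minimum cost flow.

## 1 Introduction

Several electoral systems fix the number of seats of each region and of each party, and then have to decide how many seats each party obtains in each region. This is the *biproportional apportionment problem*. If seats were divisible, the axioms of Balinski and Demange [3] would single out one answer, the matrix of *fair shares*. Since they are not, a natural policy is to choose the feasible integer matrix closest to the fair shares. The lawmaker must then say in which norm.

For a vector of quotas the choice is immaterial. The Largest Remainders rule minimizes all $\ell_p$ errors together (Birkhoff [5], see also [4]), and the usual exchange argument extends to every symmetric norm. For matrices, different norms give different methods, which are surveyed in [13, 14]. Cox and Ernst [6] minimize the $\ell_1$ error among the matrices obtained by rounding each quota up or down. Serafini and Simeone [15] minimize the maximum error and refine the solution lexicographically.

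Two observations in [15] point in opposite directions. On data from Italy, Spain and the Faroe Islands, these two methods give nearly the same seats. On the other hand, the authors exhibit fair shares whose unrestricted $\ell_1$ optimum is not a rounding, because one cell is off by slightly more than one seat. We ask how serious the conflict between norms can be. How far from its fair share can an $\ell_p$ optimum place a single party in a single region? Is there always one apportionment that is nearly optimal for all norms?

The general proximity theorem of Hochbaum and Shanthikumar [9] answers the first question with a bound of the order of the number of cells. Mathieu and Verdugo [11] give lower bounds on the distance from the fair shares for a different class of methods, the divisor ones. Simultaneous approximation of many norms has been studied in scheduling and resource allocation [2, 8]. We know of no sharp answer to either question for apportionments.

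Our results concern $n$ parties and any number of regions, with the fair shares as target quotas. When all votes are positive, we prove the following.

- The worst-case error in a cell is exactly $n-1$ for the $\ell_1$ optimum and exactly $1+\frac12+\dots+\frac1{n-1}$ for the $\ell_2$ optimum. For fixed $1<p<\infty$ it is asymptotic to an explicit multiple of $(\ln n)^{1/(p-1)}$.
- The best factor within which one can always approximate all symmetric norms together is $(1+o(1))\ln n/\ln\ln n$.
- No method that rounds each quota up or down guarantees a factor below $n-1$. If errors up to $1+u$ are tolerated, for any fixed $u>0$, a factor $O(\log n)$ can be guaranteed.

Positivity matters. If some parties do not run in some regions, the worst least squares error and the best simultaneous factor both grow linearly in $n$.

The main upper bounds come from sorting the parties by their dual prices and showing that the number of parties below a given price grows geometrically. This counting is akin to the region growing of Leighton and Rao [10]. For least squares it leads to the recursion of the classical harmonic stack of overhanging blocks [12]. As in [8], we handle all symmetric norms through sums of largest entries.

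Sec. 2 fixes the notation and explains how our examples are built, and Sec. 3 introduces the error measures. Sec. 4 bounds the errors of $\ell_p$ optima. Sec. 5 deals with all norms at once, and Sec. 6 compares the result with the rounding methods. Zero votes are treated in Sec. 7.

## 2 Biproportional apportionments

An *instance* consists of a set $M$ of regions, a set $N$ of parties, votes $v_{ij}\ge0$, and positive integers $r_i$ (seats of region $i$) and $c_j$ (seats of party $j$) with common sum $H$. Let $Z$ be the set of cells with no votes. The instance is *positive* if $Z=\emptyset$.

An *apportionment* is a nonnegative integer matrix $x$ that has row sums $r_i$ and column sums $c_j$ and vanishes on $Z$. The *fair shares*, which we assume to exist, are the numbers $q_{ij}=\lambda_iv_{ij}\mu_j$, with positive multipliers, having these same sums.

The *error matrix* of $x$ is $e:=x-q$. We write $e(S)$ for its sum over a set $S$ of cells, and likewise for other matrices. All rows and columns of $e$ sum to zero. Hence, denoting complements by bars,

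$$e(I\times J)=e(\bar I\times\bar J),\qquad I\subset M,\ J\subset N. \tag{1}$$

An apportionment is a *rounding* if $|e_{ij}|<1$ in all cells. A rounding always exists, by the integrality theorem for flows [1]. Following [15], we say that $x$ has the *weak Hare property* if $\lfloor q_{ij}\rfloor-1\le x_{ij}\le\lceil q_{ij}\rceil+1$, that is, if $|e_{ij}|<2$ in all cells.

We shall specify examples through their errors. Let $e^0$ be a rational matrix with zero row and column sums and with no null row or column. Put

$$x^0_{ij}:=\max\{0,\lceil e^0_{ij}\rceil\},\qquad q:=x^0-e^0 . \tag{2}$$

Then $q\ge0$ has positive integer sums $r_i$, $c_j$, and $x^0_{ij}\ge1$ exactly when $e^0_{ij}>0$.

For small rational $\xi>0$, the matrix with entries $(1-\xi)q_{ij}+\xi r_ic_j/H$ is positive and has the same sums. It is therefore the fair share matrix of a positive instance, whose votes are a multiple of it. We call this instance *generated by* $e^0$. Its apportionments form a finite set independent of $\xi$, so strict inequalities between norms of errors that hold at $\xi=0$ persist for small $\xi$. We may thus compute with $q$ itself, provided that seats are allowed in every cell.

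The next lemma supplies matrices $e^0$. For $w\in\mathbb R^n$ let $P_t(w):=w_1+\dots+w_t$.

**Lemma 1.** *Let $w^0,\dots,w^{n-1}\in\mathbb Q^n$ each have zero sum. Suppose that $P_t(w^0)>0$ for $1\le t<n$ and that, for $k\ge1$, the number $P_t(w^k)$ is nonnegative for $t<k$, negative for $t=k$ and zero for $t>k$. Then $\sum_km_kw^k=0$ for some positive integers $m_0,\dots,m_{n-1}$.*

*Proof.* Start with $m_0=1$. For $t=n-1,\dots,1$ in turn, the equation $\sum_km_kP_t(w^k)=0$ determines a positive rational $m_t$. Then clear denominators. ∎

The resulting matrix $e^0$ has $m_k$ rows equal to $w^k$, which we call regions of *type* $k$.

## 3 Error measures

For $1\le p<\infty$, an apportionment is *$\ell_p$-optimal* if it minimizes $\sum_{ij}|e_{ij}|^p$ over all apportionments. For $n\ge2$, let $\tau_p(n)$ be the supremum of $\max_{ij}|e_{ij}|$ over the $\ell_p$-optimal apportionments of all positive instances with at most $n$ parties. In our examples the optimum is unique, so tie-breaking plays no role.

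A norm is *symmetric* if it is invariant under permutations and sign changes of the entries. The *ratio* $\rho(x)$ of an apportionment is the least $\rho\in[1,\infty]$ such that $\|x-q\|\le\rho\,\|x'-q\|$ for every apportionment $x'$ and every symmetric norm. By Fan's dominance theorem [7], it suffices to check the norms $T_k$, $k\ge1$, where $T_k$ is the sum of the $k$ largest absolute values (of all of them, if there are fewer than $k$). Let $\alpha(n)$ be the supremum of $\min_x\rho(x)$ over the positive instances with at most $n$ parties.

Define

$$G(t):=|t|^p-|t-1|^p+1 .$$

Then $G(0)=0$, $G(1)=2$ and $G(1-t)=2-G(t)$.

**Lemma 2.** *An apportionment $x$ is $\ell_p$-optimal if and only if there are prices $a_i,b_j$ such that, for $(i,j)\notin Z$,*

$$a_i-b_j\le G(e_{ij}+1),\qquad\text{and}\qquad a_i-b_j\ge G(e_{ij})\ \text{ if }x_{ij}\ge1. \tag{3}$$

*If these inequalities are strict, except possibly in one column, the optimum is unique.*

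*Proof.* The inequalities say that $x_{ij}$ minimizes $|z-q_{ij}|^p-(a_i-b_j-1)z$ over the nonnegative integers $z$. This is the optimality condition for integer flows with convex costs ([1], Chaps. 9 and 14). Every other optimum minimizes the same functions, so it agrees with $x$ wherever (3) is strict. The row sums determine the remaining column. ∎

For $p>1$ the function $G$ is an increasing homeomorphism of $\mathbb R$. Let $F$ be its inverse. Then $F(0)=0$, $F(2)=1$, $F(2-s)=1-F(s)$, and $F(s)\sim(s/p)^{1/(p-1)}$ as $s\to\infty$. Conditions (3) become

$$e_{ij}\ge F(a_i-b_j)-1,\qquad\text{and}\qquad e_{ij}\le F(a_i-b_j)\ \text{ if }x_{ij}\ge1. \tag{4}$$

For $p=2$ we have $F(s)=s/2$.

## 4 Error bounds

– **Price bound.** Let $1<p<\infty$. Define $\beta_1:=0$ and, recursively, $\beta_{k+1}$ by

$$\sum_{j=1}^kF(\beta_{k+1}-\beta_j)=k. \tag{5}$$

The sequence is strictly increasing, because with $\beta_k$ in place of $\beta_{k+1}$ the sum equals $k-1$.

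**Lemma 3.** *Let $x$ be $\ell_p$-optimal in a positive instance with $n$ parties. Number the parties and shift the prices so that $0=b_1\le\dots\le b_n$. Then, for $1\le k<n$,*

$$\sum_{j=1}^kF(b_{k+1}-b_j)\le k, \tag{6}$$

*and consequently $b_j\le\beta_j$ for all $j$.*

*Proof.* If $e_{ij}\ge0$, then $x_{ij}\ge q_{ij}>0$, and (4) gives $a_i\ge b_j$. Let $I:=\{i:a_i\ge b_{k+1}\}$ and $J:=\{1,\dots,k\}$. Column $k+1$ contains a nonnegative error, so $I\ne\emptyset$. All errors in $\bar I\times\bar J$ are negative, so $e(I\times J)\le0$ by (1). Hence some $i\in I$ satisfies

$$0\ge\sum_{j\le k}e_{ij}\ge\sum_{j\le k}\bigl(F(b_{k+1}-b_j)-1\bigr),$$

which is (6). If $b_j\le\beta_j$ for $j\le k$, then (6) gives $\sum_{j\le k}F(b_{k+1}-\beta_j)\le k$, and so $b_{k+1}\le\beta_{k+1}$. ∎

**Theorem 1.** *Let $1<p<\infty$. Over the $\ell_p$-optimal apportionments of positive instances with at most $n$ parties, the supremum of the surplus $x_{ij}-q_{ij}$ is exactly $F(\beta_n)$. Moreover,*

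$$F(\beta_n)\le\tau_p(n)\le F(\beta_n+2).$$

*Proof.* The bounds increase with $n$, so we may assume that there are exactly $n$ parties. Suppose that $e_{il}>F(\beta_n)$. Then $a_i>\beta_n$ by (4). From (4), Lemma 3 and (5) we get

$$\sum_{j\ne l}e_{ij}\ge\sum_{j\ne l}\bigl(F(\beta_n-\beta_j)-1\bigr)=-F(\beta_n-\beta_l)\ge-F(\beta_n).$$

Thus row $i$ has a positive sum, which is impossible. Next, every row contains a nonnegative error, so $a_i\ge0$. Therefore $e_{ij}\ge F(-\beta_n)-1=-F(\beta_n+2)$.

For the lower bound fix $\theta<1$ close to $1$ and put $b_j:=\theta\beta_j$. Then (6) holds strictly. We construct the rows required by Lemma 1, each with its own price $a$.

For type $k\ge1$, take $a$ slightly above $b_{k+1}$, so that $S:=\sum_{j\le k}F(a-b_j)<k$ and $0<F(a-b_{k+1})<1$. For $\sigma\in(0,1)$ slightly above $S/k$, put

$$w^k_j:=F(a-b_j)-\sigma\quad(j\le k),\qquad w^k_{k+1}:=k\sigma-S,\qquad w^k_j:=0\quad(j>k+1).$$

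This row has zero sum. It satisfies (4) strictly, since (2) gives no seat to the parties $j>k+1$. At $\sigma=S/k$ its first $k$ entries are strictly decreasing and have zero sum. Hence, for $\sigma$ slightly larger, $P_t(w^k)$ is positive for $t<k$, negative for $t=k$ and zero for $t>k$.

For type $0$, take a small $\eta>0$ and put

$$w^0_1:=F(a-b_1)-\eta,\qquad w^0_j:=F(a-b_j)-1+\eta\quad(j\ge2),$$

where $a$ is chosen to make the sum zero. Again (4) is strict. The entries are strictly decreasing, so $P_t(w^0)>0$ for $t<n$. As $\theta\to1$ and $\eta\to0$, the equation for $a$ tends to $\sum_{j\le n}F(a-\beta_j)=n-1$, whose solution is $\beta_n$. Thus $w^0_1\to F(\beta_n)$.

All the inequalities used are strict, so we can perturb the nonzero entries to rationals while keeping the sums zero. By Lemmas 1 and 2, the rows generate an instance whose unique optimum is $x^0$, with a surplus arbitrarily close to $F(\beta_n)$. ∎

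– **Harmonic bound.** Let $h_k:=1+\frac12+\dots+\frac1k$ and $h_0:=0$.

**Theorem 2.** $\tau_2(n)=h_{n-1}$.

*Proof.* Since $\sum_{j\le k}(h_k-h_{j-1})=k$, the solution of (5) is $\beta_k=2h_{k-1}$. So $F(\beta_n)=h_{n-1}$, and by Theorem 1 it remains to bound a deficit $K:=-e_{il}>1$.

Let $\bar b_k$ be the mean of $b_1,\dots,b_k$. Inequality (6) reads $b_{k+1}\le\bar b_k+2$, which implies $\bar b_{k+1}\le\bar b_k+2/(k+1)$. Therefore

$$b_n\le\bar b_k+2(h_{n-1}-h_k)+2,\qquad 1\le k<n.$$

By (4), $2K\le b_n-a_i+2$, and in particular $a_i<b_n$. Let $k$ be the number of parties with $b_j<a_i$. Only these can have positive errors in row $i$. Hence $1\le k<n$ and $1<K\le k(a_i-\bar b_k)/2$. Combining these inequalities gives

$$K<h_{n-1}+2-h_k-\frac1k\le h_{n-1},$$

because $h_k+1/k\ge2$ for every $k\ge1$. ∎

Since $h_3<2<h_4$, we obtain the following.

**Corollary 1.** *Least squares has the weak Hare property on all positive instances with at most $n$ parties if and only if $n\le4$.* ∎

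– **Asymptotic bound.** For $1<p<\infty$, the integral

$$\Psi(\gamma):=\int_0^\infty \exp(-G(t)/\gamma)\,dt=\int_0^1F\bigl(\gamma\ln(1/z)\bigr)\,dz$$

is continuous in $\gamma>0$ and strictly increasing from $0$ to $\infty$. Let $\gamma_p$ be the solution of $\Psi(\gamma)=1$. For instance, $\gamma_2=2$.

**Theorem 3.** *For fixed $1<p<\infty$ and $n\to\infty$,*

$$\tau_p(n)\sim\Bigl(\frac{\gamma_p}{p}\ln n\Bigr)^{1/(p-1)}.$$

*Proof.* By Theorem 1 it suffices to show that $\beta_n\sim\gamma_p\ln n$. The second integrand is monotone and integrable, so its Riemann sums converge:

$$\frac1k\sum_{j\le k}F\Bigl(\gamma\ln\frac{k+1}{j}\Bigr)\longrightarrow\Psi(\gamma).$$

If $\gamma>\gamma_p$, the left side exceeds $1$ for all $k\ge k_0$. Choose $A$ such that $\beta_j\le\gamma\ln j+A$ for $j\le k_0$. By (5) and induction, this inequality holds for all $j$. For $\gamma<\gamma_p$, the same argument with reversed inequalities gives $\beta_j\ge\gamma\ln j-O(1)$. ∎

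– **Linear bound.** For $p=1$, the function $G$ equals $0$ for $t\le0$, $2t$ for $0\le t\le1$, and $2$ for $t\ge1$.

**Theorem 4.** $\tau_1(n)=n-1$.

*Proof.* Suppose that a row contains both $e_{ij}\ge1$ and $e_{il}\le-1$. Then (3) gives $b_l\ge a_i\ge b_j+2$. Column $l$ has a positive error in some row $i'$, and so $a_{i'}>b_l\ge b_j+2$. This contradicts (3) in the cell $(i',j)$. Hence in each row either all positive errors or all negative errors are smaller than $1$ in absolute value. Since the row has zero sum, $|e_{ij}|<n-1$.

Conversely, take a small rational $\delta>0$ and the prices $b_1=0$, $b_2=\dots=b_n=2-\delta$. One region has price $2$ and errors

$$\bigl((n-1)(1-\delta),\,-1+\delta,\,\dots,\,-1+\delta\bigr).$$

Choose an integer $T$ with $0<\eta:=(1-\delta)/T<\delta/4$. For each $j\ge2$, add $T$ regions with price $2-\delta/2$, error $-\eta$ for party $1$, error $\eta$ for party $j$, and zero errors elsewhere. The columns sum to zero. Conditions (3) hold, strictly outside column $1$. Now let $\delta\to0$. ∎

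In this example the $\ell_1$ optimum gives all the $n-1$ seats of a region to a party whose fair share there is almost zero.

## 5 Minimizing all norms at once

Throughout this section the instance is positive and has at most $n$ parties. Let $y_{ij}$ be an integer nearest to $q_{ij}$, and let $d_{ij}:=|y_{ij}-q_{ij}|\le\frac12$. The matrix $y$ usually has wrong sums, and we repair it with as few changes as possible. For $u>0$ consider

$$\mathrm P(u):\qquad\min\ \|x-y\|_1\quad\text{over the apportionments with}\quad\lfloor q_{ij}\rfloor\le x_{ij}\le\lceil q_{ij}+u\rceil .$$

This is a minimum cost flow problem, and it is feasible because a rounding exists.

For any apportionment $x'$, let $V(x')$ be the sum of the distances of the $x'_{ij}$ from the above intervals. For $0<\varepsilon\le\frac12$, let $\Phi(\varepsilon)$ be the largest value of $d(S)$ over the sets $S$ of cells with $d(S)>\varepsilon|S|$, or $0$ if there is no such set. Note that $\Phi(\frac12)=0$.

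**Lemma 4.** *Let $x$ solve $\mathrm P(u)$ and let $\Lambda:=1+\ln n/\ln(1+u/\varepsilon)$. Then every apportionment $x'$ satisfies*

$$\|x-y\|_1\le\|x'-y\|_1+2\Lambda\,V(x')+(2+1/u)\,\Phi(\varepsilon).$$

*Proof.* Write $z^+:=\max\{z,0\}$. We have $\|x-y\|_1=2\sum(x_{ij}-y_{ij})^+-\sum(x_{ij}-y_{ij})$, and the last sum is the same for all apportionments. So $x$ also minimizes $\sum(x_{ij}-y_{ij})^+$ under the constraints of $\mathrm P(u)$.

The costs of this flow problem are integers. Hence there are integer prices such that, with $s_{ij}:=a_i-b_j$, each $x_{ij}$ minimizes $(z-y_{ij})^+-s_{ij}z$ over its interval. This means that

$$\begin{aligned}
s_{ij}\ge2&\ \Rightarrow\ x_{ij}=\lceil q_{ij}+u\rceil,&\qquad s_{ij}\ge1&\ \Rightarrow\ x_{ij}\ge y_{ij},\\
s_{ij}\le-1&\ \Rightarrow\ x_{ij}=\lfloor q_{ij}\rfloor,&\qquad s_{ij}\le0&\ \Rightarrow\ x_{ij}\le y_{ij}.
\end{aligned}\tag{7}$$

For an integer $t$, let $I_t:=\{i:a_i>t\}$ and $J_t:=\{j:b_j\le t\}$. The errors in $\bar I_t\times\bar J_t$ are nonpositive, so $e(I_t\times J_t)\le0$ by (1). Let

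$$A_t:=\{i:a_i=t+1\}\times\{j:b_j=t\},$$

and let $f_t$ be the number of the other cells of $I_t\times J_t$. Those cells have $e_{ij}\ge u$ and $x_{ij}-y_{ij}\le e_{ij}+\frac12$. The cells of $A_t$ have $0\le x_{ij}-y_{ij}\le e_{ij}+d_{ij}$. It follows that

$$uf_t\le d(A_t),\qquad (x-y)(I_t\times J_t)\le d(A_t)+\frac{f_t}2\le\Bigl(1+\frac1{2u}\Bigr)d(A_t). \tag{8}$$

Call $t$ *light* if $A_t\ne\emptyset$ and $d(A_t)\le\varepsilon|A_t|$. If $t$ is light and $g$ regions have price $t+1$, then $f_t\ge g|J_{t-1}|$ and $|A_t|=g(|J_t|-|J_{t-1}|)$. By (8),

$$|J_t|\ge(1+u/\varepsilon)\,|J_{t-1}|,\qquad |J_t|\ge1.$$

So at most $\Lambda$ integers are light. The sets $A_t$ are disjoint, and therefore the sum of $d(A_t)$ over the other integers is at most $\Phi(\varepsilon)$.

Now replace each price by the number of light integers strictly below it, and let $\sigma_{ij}$ be the new price differences. Then $\sigma_{ij}$ lies between $0$ and $s_{ij}$, and $|\sigma_{ij}|\le\Lambda$. A cell with $x_{ij}>y_{ij}$ and $\sigma_{ij}\le0$ belongs to $I_t\times J_t$ for $t=b_j$, and this $t$ is not light. Thus (8) gives

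$$\sum_{\sigma_{ij}\le0}(x_{ij}-y_{ij})^+\le\Bigl(1+\frac1{2u}\Bigr)\Phi(\varepsilon). \tag{9}$$

Since $x$ and $x'$ have the same row and column sums, $\sum\sigma_{ij}(x'_{ij}-x_{ij})=0$. We rewrite this as

$$\sum_{\sigma_{ij}\ge1}(x_{ij}-x'_{ij})=\sum_{\sigma_{ij}\ge2}(\sigma_{ij}-1)(x'_{ij}-x_{ij})+\sum_{\sigma_{ij}\le-1}|\sigma_{ij}|\,(x_{ij}-x'_{ij}).$$

By (7), $x_{ij}$ is the upper end of its interval in the first sum on the right, and the lower end in the second. So the right side is at most $\Lambda V(x')$, and

$$\sum_{\sigma_{ij}\ge1}(x_{ij}-y_{ij})^+\le\sum_{ij}(x'_{ij}-y_{ij})^++\Lambda V(x').$$

Adding (9), doubling, and subtracting the common value of $\sum(x_{ij}-y_{ij})$ proves the lemma. ∎

**Theorem 5.** *Let $0<u\le1$. In a positive instance with at most $n$ parties, every solution $x$ of $\mathrm P(u)$ satisfies $-1<e_{ij}<1+u$ and*

$$\rho(x)\le5+\frac{2\ln n}{\ln(1+2u)} .$$

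*In particular, $\mathrm P(1)$ yields an apportionment with the weak Hare property and ratio at most $5+2\log_3n$.*

*Proof.* The bounds on $e_{ij}$ follow from the constraints. For later use we let $u$ and $\varepsilon$ be arbitrary at first. Fix $k$ and an apportionment $x'$ with error matrix $e'$. Put $T':=T_k(e')$ and note that $T'\ge T_k(d)$. Let $S$ be the set of cells where $x'$ and $y$ differ. On $S$ we have $|e'_{ij}|\ge|x'_{ij}-y_{ij}|/2\ge\frac12$.

If $|S|\ge k$, then $T'\ge k/2$, and so

$$T_k(e)\le(2+2u)\,T'. \tag{10}$$

If $|S|<k$, then $T'\ge\sum_S|e'_{ij}|$. Hence $\|x'-y\|_1\le2T'$. Also $V(x')\le T'$, because both $y_{ij}$ and $q_{ij}$ lie in the interval of their cell. Lemma 4 gives

$$T_k(e)\le T_k(d)+\|x-y\|_1\le(3+2\Lambda)\,T'+(2+1/u)\,\Phi(\varepsilon). \tag{11}$$

The theorem follows by taking $\varepsilon=\frac12$. ∎

Choosing $u$ according to the instance gives the optimal factor.

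**Theorem 6.** *As $n\to\infty$,*

$$\alpha(n)=(1+o(1))\,\frac{\ln n}{\ln\ln n}.$$

*Proof. Upper bound.* Put $\lambda:=\ln n$, $u:=\lceil\lambda/(\ln\lambda)^2\rceil$ and $\varepsilon:=1/u$. Let $W$ be the minimum of $\|x'-y\|_1$ over all apportionments.

Suppose first that $\Phi(\varepsilon)\le\sqrt\lambda\,W$, and let $x$ solve $\mathrm P(u)$. In the case leading to (11) we have $W\le2T'$. So (10) and (11) yield

$$\rho(x)\le\max\Bigl\{2+2u,\ \ 5+\frac{2\lambda}{\ln(1+u^2)}+6\sqrt\lambda\Bigr\}=(1+o(1))\frac{\lambda}{\ln\lambda}.$$

Suppose now that $\Phi(\varepsilon)>\sqrt\lambda\,W$, and let $x$ solve $\mathrm P(1)$. Apply Lemma 4, with parameters $1$ and $\frac12$, to an apportionment $x'$ attaining $W$. Since $V(x')\le W$, we get

$$\|x-y\|_1\le(3+2\log_3n)\,W=O(\sqrt\lambda)\,\Phi(\varepsilon).$$

Let $S$ attain $\Phi(\varepsilon)$. For $k\le|S|$ we have $T_k(d)\ge\varepsilon k$, whence $T_k(e)\le2k\le2u\,T_k(d)$. For $k>|S|$ we have $T_k(d)\ge\Phi(\varepsilon)$, whence $T_k(e)\le T_k(d)+\|x-y\|_1=O(\sqrt\lambda)\,T_k(d)$. Therefore $\rho(x)=o(\lambda/\ln\lambda)$.

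*Lower bound.* For a large integer $L$, put

$$\omega:=\lceil\ln L\rceil,\qquad B:=(L\omega)^2,\qquad\varepsilon:=\frac1{L\omega},\qquad K:=\varepsilon B^L .$$

Take classes of regions $R_0,\dots,R_L$ with $|R_l|=B^{L-l}$, and classes of parties $C_0,\dots,C_L$ with $|C_l|=B^l$. Let $e^0$ equal $-\varepsilon$ on each block $R_l\times C_l$, $\varepsilon/B$ on each block $R_{l-1}\times C_l$, the integer $K$ in the single cell $R_L\times C_0$, and $0$ elsewhere. All rows and columns sum to zero. By (2), $q$ equals $\varepsilon$ on the blocks of the first kind and $1-\varepsilon/B$ on those of the second kind, and it vanishes elsewhere.

Let $x$ be an apportionment with $\rho(x)\le2L$. Since a rounding exists, all errors of $x$ are at most $2L$. Fix $t\in\{0,\dots,L\}$, and let $I:=\bigcup_{l\ge t}R_l$ and $J:=\bigcup_{l\le t}C_l$. As $q$ vanishes on $\bar I\times\bar J$, identity (1) gives $x(I\times J)\ge q(I\times J)=K$.

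Outside $R_t\times C_t$, the set $I\times J$ has at most $B^L\bigl(B^2/(B-1)^2-1\bigr)\le3B^{L-1}$ cells. They have zero quota, so together they hold at most $6LB^{L-1}=6K/\omega$ seats. Hence each of the $L+1$ blocks $R_t\times C_t$, on which $y=0$, holds at least $K(1-6/\omega)$ seats. Since $\sum(x_{ij}-y_{ij})=K$, for large $L$ we obtain

$$\|x-y\|_1\ge2(L+1)K(1-6/\omega)-K\ge2LK(1-6/\omega).$$

Take $k:=2LK$. The matrix $x-y$ is integral and $|e_{ij}|\ge(1-\varepsilon)|x_{ij}-y_{ij}|$. Therefore

$$T_k(e)\ge(1-\varepsilon)\min\{k,\|x-y\|_1\}\ge(1-o(1))\,2LK,$$

whereas $T_k(e^0)\le K+k\varepsilon=(1+2/\omega)K$. So every apportionment has ratio at least $(1-o(1))\,2L$.

The instance has fewer than $2B^L$ parties. The largest $L$ with $2B^L\le n$ satisfies $2L\sim\ln n/\ln\ln n$. ∎

Given the quotas, the apportionment in the upper bound is found by sorting the $d_{ij}$ and solving two minimum cost flow problems.

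**Remark.** The lower bound of Theorem 6 uses as many regions as parties. The examples of Theorem 1 may use many more, but $n$ regions suffice for the order of magnitude in Theorem 3. To see this, take the classes above with $B$ a large constant, and prices $l+\frac32$ on $R_l$ and $k$ on $C_k$.

For $l>k$, give the cells of $R_l\times C_k$ a common rational error strictly between the two bounds in (4). Cancel the total of this block by spreading it uniformly, with alternating signs, over each of $R_l\times C_l,\ R_{l-1}\times C_l,\ \dots,\ R_k\times C_k$. All remaining errors are zero.

A cell used for cancelling receives at most $\sum_{g\ge1}(g+1)F(g+\frac32)B^{-g}$ in absolute value. Since $0<F(\frac12)<F(\frac32)<1$, conditions (4) hold strictly once $B$ is large enough in terms of $p$. The cell $R_L\times C_0$ has an error above $F(L)-1$, and we can take $L\sim\ln n/\ln B$.

## 6 Comparison with rounding methods

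Call a rounding *undominated* if no apportionment has an absolute error at most as large in every cell and smaller in some cell. With the fair shares as target quotas, both the lexicographic minimax method of [15] and the controlled rounding of [6] return undominated roundings. Part (ii) of the next theorem shows that the tolerance $u>0$ in Theorem 5 cannot be removed.

**Theorem 7.**

*(i) In any instance with at most $n$ parties, positive or not, an undominated rounding has ratio at most $4n+1$.*

*(ii) For every $1<p<\infty$ and $\kappa<(n-1)^{1/p}$, there is a positive instance with $n$ parties in which the $\ell_p$ error of every rounding exceeds $\kappa$ times the optimum. Hence no rounding method guarantees a ratio below $n-1$.*

*Proof.* (i) Let $x$ be undominated. Fix $k$ and an apportionment $x'$ with error matrix $e'$. Put $T':=T_k(e')$ and $S:=\{(i,j):|e'_{ij}|\ge\frac12\}$. If $|S|\ge k$, then $T_k(e)\le k\le2T'$.

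Otherwise, decompose $x'-x$ into simple unit cycles that agree with it in sign [1]. Each has at most $2n$ cells. Each meets $S$, for otherwise adding it to $x$ would reduce the absolute error in all its cells. So the number of cycles is at most

$$\sum_S|x'_{ij}-x_{ij}|\le\sum_S\bigl\lceil|e'_{ij}|\bigr\rceil\le2T'.$$

Thus $x$ differs from $x'$ in at most $4nT'$ cells, and $T_k(e)\le(1+4n)T'$.

(ii) For a small rational $\eta>0$, let $w^0:=(1+\eta,0,\dots,0,-1-\eta)$. For $k\ge1$, let $w^k$ have $-k\eta$ in position $k$, $\eta$ in positions $1,\dots,k-1$ and $k+1$, and zeros elsewhere. Lemma 1 applies, and its proof gives $m_k/m_0=O(1/\eta)$ for fixed $n$. Hence

$$\sum|e^0_{ij}|^p=m_0\bigl(2(1+\eta)^p+O(\eta^{p-1})\bigr).$$

Let $x$ be a rounding in the generated instance. Fix $t<n$, and consider the value of $P_t$ on each row of $x-x^0$. These values sum to zero.

- In a region of type $0$ the value is at most $-1$. Indeed, $x^0$ gives both seats to party $1$, while $x$ gives at least one to party $n$.
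- In a region of type $k>t$ it is at most $0$, because $x^0$ rounds up the first $t$ quotas.
- In a region of type $k$ with $1\le k<t$ it is at most $0$, because $x^0$ gives no seat to the parties after $t$.
- In a region of type $t$ it is at most $1$, because only the last of the first $t$ entries can increase.

So at least $m_0$ regions of each type $t\ge1$ differ from $x^0$. Each of them has two cells with absolute error at least $1-n\eta$. Therefore $\sum|e_{ij}|^p\ge2(n-1)m_0(1-n\eta)^p$. Letting $\eta\to0$ proves the first claim, and letting $p\to1$ proves the second. ∎

## 7 Zero votes

Let $\tau^Z_p(n)$ and $\alpha^Z(n)$ be defined like $\tau_p(n)$ and $\alpha(n)$, but without requiring the instances to be positive.

**Theorem 8.**

*(i) For fixed $1<p<\infty$, we have $\tau_p^Z(n)\le F(2n)$ and $\tau_p^Z(n)\sim(2n/p)^{1/(p-1)}$.*

*(ii) $\tau_1^Z(n)=\infty$ for $n\ge3$.*

*(iii) $n-1\le\alpha^Z(n)\le4n+1$.*

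*Proof.* The upper bound in (iii) follows from Theorem 7(i). For the upper bound in (i), draw an arc from party $j$ to party $l$ whenever some row has $e_{ij}>0>e_{il}$. By (3), such an arc has $b_j<a_i<b_l+2$. Since $e$ is a circulation, there is a path from $l$ back to $j$ with at most $n-1$ arcs. Hence $b_l-b_j<2(n-1)$ for every arc.

An error of absolute value $K>0$, together with an error of opposite sign in its row, defines an arc. By (3), this arc has $b_l-b_j>G(K)-2$. So $K<F(2n)$.

In the lower bounds, all nonzero entries of $e^0$ are non-integers and $Z$ is the set of its zeros. Then the matrix $q$ in (2) is itself a fair share matrix. Fix $0<\delta<1$ and put $b_j:=(2-\delta)(j-1)$. In a region of type $k\ge1$ only the parties $k$ and $k+1$ run, with errors $-\eta$ and $\eta$. With the price $b_{k+1}+\delta/2$, such a region satisfies (3) strictly for small rational $\eta>0$. It remains to choose type $0$ and apply Lemma 1.

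For (i), let party $1$ and the last $\lceil\sqrt n\rceil$ parties run. Give them the errors $F(a-b_j)-\frac12$, with $a$ chosen to make the sum zero, and perturb these to non-integer rationals with zero sum. They are decreasing, so Lemma 1 applies. To estimate $a$, evaluate the errors at $a=(2-2\delta)n$ with $n$ large. The first is at most $F(2n)$ and each of the others is at most $F(-\delta n/2)$, so their sum is negative. The actual value of $a$ is therefore larger, and the first error exceeds $F((2-2\delta)n)-1$. Since $\delta$ is arbitrary, (i) follows.

For (ii) and (iii), let $w^0:=(K,0,\dots,0,-K)$, where $K$ is half a large odd integer. For $p=1$, $n=3$ and $\delta=\frac12$, the price $a=2$ satisfies (3), strictly outside column $1$. This proves (ii).

For (iii), an apportionment $x$ with $\rho(x)\le n$ has errors at most $n$. In each region of type $0$ it gives party $1$ at least $K-n$ seats fewer than $x^0$ does. Only regions of type $t$ can restore the total of the parties $1,\dots,t$, each by one seat. So $x$ has at least $2(n-1)m_0(K-n)$ errors of absolute value $1-\eta$. For $k:=2(n-1)m_0K$ this gives

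$$\frac{T_k(e)}{T_k(e^0)}\ge\frac{2(n-1)m_0(K-n)(1-\eta)}{2m_0K+k\eta},$$

which tends to $n-1$ as $K\to\infty$ and $\eta\to0$. ∎

Table 1 collects the results. By transposition, all upper bounds remain valid with the number of regions in place of $n$.

| Worst case | Positive votes | Zero votes allowed |
|---|---|---|
| Cell error of the $\ell_1$ optimum | $n-1$ | unbounded for $n\ge3$ |
| Cell error of the $\ell_2$ optimum | $1+\frac12+\dots+\frac1{n-1}$ | $\sim n$ |
| Cell error of the $\ell_p$ optimum, $1<p<\infty$ | $\sim(\gamma_p\,p^{-1}\ln n)^{1/(p-1)}$ | $\sim(2n/p)^{1/(p-1)}$ |
| Best ratio for all symmetric norms | $\sim\ln n/\ln\ln n$ | $\Theta(n)$ |
| Ratio of lexicographic minimax or controlled rounding | $\Theta(n)$ | $\Theta(n)$ |

Table 1: Worst cases with respect to the fair shares, for at most $n$ parties and any number of regions
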